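\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\AG}{\mathbb{A}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\step}{\par\medskip\noindent$\bullet$\ }

\title{A Blockwise Kuhn Equivalence Theorem\\
for Solvable Games in Intrinsic Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how much of the correlation in mixed strategies is needed by a
player of a finite solvable game in intrinsic form, assuming neither perfect
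recall nor causality.
First, we divide her information sets into explicit classes. Given a partition
of these information sets, we prove that every mixed strategy is equivalent to
one that randomizes independently across the blocks if and only if no class is
split. Under perfect recall, the classes are singletons and this is Kuhn's
theorem.
Second, we prove that splitting a class forces, for some mixed strategy, a
worst-case error of at least $3-2\sqrt2$ in total variation, and that this
constant is optimal.
Third, we extend both results to solvable Borel games with finitely many agents
and countably generated information, for partitions of the agents in which
those with uncountably many decisions stand alone. An example shows that this
last restriction cannot be dropped.
\end{abstract}

\section{Introduction}

Since Kuhn's paper~\cite{Kuhn}, two ways of playing at random have been
compared in extensive games. A mixed strategy uses one lottery for all the
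information sets of a player, whereas a behavioral strategy uses an independent
lottery for each of them. On a finite tree, Kuhn showed that the second way can
always replace the first exactly when the player has perfect recall.
Aumann~\cite{Aumann} proved that perfect recall is also sufficient for a class
of games with infinite decision sets.

Heymann, De~Lara and Chancelier~\cite{HDC20} moved the question from trees to
Witsenhausen's intrinsic model~\cite{W71,W75}, where information is described
by $\sigma$-fields on a product set and no order of play is given. Their main
theorem reads as follows: in a finite causal game in intrinsic form (W-game),
any mixed strategy of a player with perfect recall is equivalent to one in
which her agents randomize independently. In~\cite[Theorems~17 and~18]{HDC22},
they extend it to continuous decision sets and to games that need not be
causal, and they prove a converse.

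These theorems do not say what remains of the equivalence when recall is
imperfect. For trees, an answer goes back to Thompson~\cite{Thompson}: any
mixed strategy is equivalent to a composite one, that is, a lottery over the
choices at the so-called signaling information sets, followed by a behavioral
strategy that may depend on the result of this lottery.
Vorob'ev~\cite{Vorobev} generalized composite strategies, and thereby the
theorems of both Kuhn and Thompson; the structure of mixed strategies without
perfect recall is also the subject of~\cite{Sugiman}.\footnote{We
know~\cite{Vorobev} through its abstract and~\cite{Sugiman} through its
introduction. They may overlap with Proposition~\ref{pr:sufficiency} in the
special case of trees.}
\medskip

In this paper, we look for all the ways of dividing the information sets of a
player into blocks that share no randomness at all, without losing any mixed
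strategy up to equivalence. We call two information sets \emph{linked} when
some configuration passes through both, and some pure strategy departs from
this configuration at both while leaving each of them reachable. The connected
components of this relation are the \emph{correlation classes}. Our main
result, Theorem~\ref{th:main}, holds for every finite solvable W-game and every
partition of the information sets of a player. It states the following
alternative.
\begin{itemize}
\item If each correlation class lies in one block, then every mixed strategy is
equivalent to one that randomizes independently across the blocks.
\item Otherwise, there is a mixture of two pure strategies that any strategy
with independent blocks misses by at least $3-2\sqrt2\approx0.17$ in total
variation, for some state of Nature and some strategies of the opponents. This
constant is optimal.
\end{itemize}
Hence there is a unique finest partition for which Kuhn's equivalence holds.
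The theorem of~\cite{HDC20} is the first statement, for causal games and for a
player with perfect recall, who has no links. Theorem~\ref{th:borel} extends
the alternative to solvable Borel games with finitely many agents and countably
generated information fields, for partitions of the agents in which every agent
with uncountably many decisions is alone in his group.

The difficulty is that the usual proof conditions a mixed strategy on the past,
and that here there is no past to condition on. We show that solvability and
the absence of links between blocks create an order of play between the blocks,
even if there is none inside a block. This step has two combinatorial
antecedents. By a result of Kullmann~\cite{Kullmann} and of Sloan, Sz\"or\'enyi
and Tur\'an~\cite{SST}, a partition of the Boolean cube into subcubes, any two
of which conflict in exactly one coordinate, comes from a decision tree; we
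need blocks of coordinates, and many partitions at once. Moreover, our
conditions (S1) and (S2) below appear, along with a condition on perfect
graphs, in the characterization of the additivity of graph entropy by K\"orner,
Simonyi and Tuza~\cite{KST}. Our proofs use neither result.
\medskip

We proceed as follows. Sect.~\ref{sec:model} recalls games in intrinsic form.
In Sect.~\ref{sec:links}, we define links and construct the order of play.
We prove the equivalence theorem for finite games in Sect.~\ref{sec:finite},
and for Borel games in Sect.~\ref{sec:borel}. Appendix~\ref{sec:appendix}
collects the facts on Borel spaces used in Sect.~\ref{sec:borel}.
As in~\cite{HDC20}, ``she'' refers to a player and ``he'' to an agent.

\section{Games in intrinsic form}
\label{sec:model}

In~\S\ref{ssec:model}, we recall Witsenhausen's model, in a version that covers
both finite and Borel sets. In~\S\ref{ssec:conflicts}, we describe it from the
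point of view of one player.

\subsection{W-models, solvability and W-games}
\label{ssec:model}

\begin{definition}[adapted from \cite{W71,HDC20}]
A \emph{Borel W-model} consists of
\begin{itemize}
\item a finite set $\AG$ of agents;
\item nonempty standard Borel spaces $\Omega$ (states of Nature) and $\UU_a$
(decisions of agent~$a$), for $a\in\AG$, which define the \emph{configuration
space} $\HH=\Omega\times\prod_{a\in\AG}\UU_a$;
\item for each $a\in\AG$, an \emph{information field} $\cI_a$ on~$\HH$,
generated by a Borel function $s_a:\HH\to[0,1]$ called the \emph{signal}
of~$a$.
\end{itemize}
The model is \emph{finite} when $\HH$ is finite.
\end{definition}

The fields generated by a signal are exactly the countably generated subfields
of the Borel field. When $\HH$ is finite, every subfield is of this kind, so
that we recover the finite W-models of~\cite{HDC20}. We write a configuration
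as $h=(h_\emptyset,(h_a)_{a\in\AG})$.

A \emph{pure W-strategy} of agent~$a$ is an $\cI_a$-measurable mapping
$\lambda_a:\HH\to\UU_a$. The model is \emph{solvable} if, for every profile
$(\lambda_a)_{a\in\AG}$ of pure W-strategies and every $\omega\in\Omega$,
exactly one configuration~$h$ satisfies
\[
h_\emptyset=\omega\quad\text{and}\quad h_a=\lambda_a(h),\ \forall a\in\AG .
\]
Causal models are solvable, but the converse is false~\cite{W71}.

In a \emph{W-game}, the agents are divided among players. Preferences play no
role here. Throughout, the game is solvable and we fix a player~$p$, with set
of agents~$\AG^p$. An agent with only one decision has nothing to randomize,
and we count him among the opponents. Thus, we suppose that $|\UU_a|\ge2$ for
all $a\in\AG^p$, and that $n=|\AG^p|\ge1$. We denote by $\Lambda^p$ the set of
pure W-strategies $\lambda=(\lambda_a)_{a\in\AG^p}$ of the player.

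\subsection{Information sets, environments and conflicts}
\label{ssec:conflicts}

The \emph{information sets} of the player are the elements of
\[
\XX=\{(a,s)\,;\,a\in\AG^p,\ s\in s_a(\HH)\},
\]
where $(a,s)$ stands for the atom $\{s_a=s\}$ of~$\cI_a$. For $x=(a,s)$, we put
$\UU_x=\UU_a$, and we write $\lambda(x)$ for the value of $\lambda_a$ on this
atom. Changing $\lambda\in\Lambda^p$ at finitely many information sets gives
another element of~$\Lambda^p$.

A configuration $h$ \emph{visits} the $n$ information sets in
$X(h)=\{(a,s_a(h))\,;\,a\in\AG^p\}$, and we put $h(x)=h_a$ for $x=(a,s_a(h))$.
A strategy $\lambda\in\Lambda^p$ \emph{allows}~$h$ if $\lambda(x)=h(x)$ for all
$x\in X(h)$.

An \emph{environment} is a pair $e=(\omega,(\lambda_b)_{b\notin\AG^p})$ of a
state of Nature and of pure W-strategies of the opponents. We put
\[
\HH_e=\{h\in\HH\,;\,h_\emptyset=\omega\text{ and }h_b=\lambda_b(h),\
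\forall b\notin\AG^p\}.
\]
Solvability means that each $\lambda\in\Lambda^p$ allows exactly one element
of~$\HH_e$, which we denote by $S_e(\lambda)$. Constant strategies show that
each configuration belongs to some~$\HH_e$ and is allowed by some~$\lambda$.

\begin{definition}
The \emph{conflict set} of two configurations is
\[
K(h,h')=\{x\in X(h)\cap X(h')\,;\,h(x)\ne h'(x)\}.
\]
We say that $h'$ is an \emph{$x$-neighbor} of~$h$ when $K(h,h')=\{x\}$.
\end{definition}

If $\lambda$ allows $h$ and $\lambda'$ allows $h'$, we clearly have
\begin{equation}
K(h,h')=\{x\in X(h)\cap X(h')\,;\,\lambda(x)\ne\lambda'(x)\}.
\label{eq:conflict}
\end{equation}
Below, $\lambda^x$ denotes any strategy that differs from $\lambda$ exactly
at~$x$. There is one, since $|\UU_x|\ge2$.

\begin{lemma}
\label{le:basic}
Let $h,h'\in\HH$.
\begin{enumerate}
\item[(i)] There are strategies $\lambda$ allowing $h$ and $\lambda'$
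allowing~$h'$ that differ exactly on $K(h,h')$.
\item[(ii)] If $h\ne h'$ belong to the same set~$\HH_e$, then
$K(h,h')\ne\emptyset$.
\item[(iii)] If $\lambda$ allows $h$ and $x\in X(h)$, then $\lambda^x$ allows
an $x$-neighbor of~$h$.
\end{enumerate}
\end{lemma}

\begin{proof}
For~(i), take a strategy allowing~$h$ and make it agree with $h'$ on
$X(h')\setminus X(h)$; this gives~$\lambda$. Then make it agree with $h'$ on
$K(h,h')$; this gives~$\lambda'$. For~(ii), if $K(h,h')$ were empty, one
strategy would allow two elements of~$\HH_e$, by~(i). For~(iii), choose $e$
with $h\in\HH_e$. The configuration $S_e(\lambda^x)$ differs from~$h$. Its
conflict set with~$h$ is nonempty by~(ii), and is included in $\{x\}$
by~\eqref{eq:conflict}.
\end{proof}

\section{Links between information sets}
\label{sec:links}

In~\S\ref{ssec:links}, we define links and correlation classes, and
in~\S\ref{ssec:examples} we compute them in examples. In~\S\ref{ssec:phases},
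we cut each configuration into successive phases. In~\S\ref{ssec:first}, we
show that two configurations have the same phases until they first conflict.
This section applies to any solvable Borel W-game.

\subsection{Definition of links and correlation classes}
\label{ssec:links}

\begin{definition}
\label{de:link}
Two distinct information sets $x,y\in\XX$ are \emph{linked} if there are
configurations $h,h',h''$ (possibly with $h'=h''$) such that
\begin{equation}
x\in K(h,h'),\qquad y\in K(h,h''),\qquad K(h',h'')=\emptyset .
\label{eq:link}
\end{equation}
The \emph{correlation classes} are the connected components of the graph of
links on~$\XX$. A partition of $\XX$ is \emph{saturated} if each correlation
class is included in one of its blocks.
\end{definition}

By Lemma~\ref{le:basic}(i), the last condition in~\eqref{eq:link} says that one
pure strategy allows both $h'$ and~$h''$. This strategy departs from $h$ at $x$
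and at~$y$, and yet it leaves each of them reachable. In a finite game, the
classes are found by inspecting all triples of configurations.

\begin{lemma}
\label{le:recall}
Suppose that $y$ \emph{recalls}~$x$, in the sense that all the configurations
that visit~$y$ also visit~$x$, and take the same decision at~$x$. Then $x$ and
$y$ are not linked.
\end{lemma}

\begin{proof}
If $x\in K(h,h')$ and $y\in K(h,h'')$, then both $h$ and $h''$ visit~$y$. Hence
$h''(x)=h(x)\ne h'(x)$, so that $x\in K(h',h'')$.
\end{proof}

\subsection{Examples}
\label{ssec:examples}

\paragraph{Perfect recall.}
Perfect recall, as defined in~\cite[\S4.1]{HDC20}, provides a
mapping~$\varphi$ from configurations to total orderings of the agents with the
following property. Let $\kappa$ be a list of distinct agents ending with
$b\in\AG^p$, and let $\HH^\varphi_\kappa$ be the set of configurations $h$ such
that $\varphi(h)$ begins with~$\kappa$. Then
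$\HH^\varphi_\kappa\cap E\in\cI_b$ for every $E$ in the field generated by the
signals and the decisions of the agents of~$p$ who precede $b$ in~$\kappa$. We
do not require $\varphi$ to be causal, and it is enough that it orders the
agents of~$p$.

\begin{proposition}
\label{pr:PR}
A player with perfect recall has no links. Hence, for her, every partition
of~$\XX$ is saturated.
\end{proposition}

\begin{proof}
Linked information sets are visited by a common configuration. So, let
$x=(a,s)$ and $y=(b,s')$ be distinct elements of some~$X(h)$, with $a$
before~$b$ in~$\varphi(h)$. Let $\kappa$ be the initial segment of $\varphi(h)$
ending with~$b$. The set
$\HH^\varphi_\kappa\cap\{g\in\HH\,;\,s_a(g)=s,\ g_a=h_a\}$ belongs to $\cI_b$
and contains~$h$, hence it contains the atom $\{s_b=s'\}$. Thus, $y$
recalls~$x$, and Lemma~\ref{le:recall} applies.
\end{proof}

In the next two examples, Nature is absent and the player has three agents
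$a,b,c$, with decisions $u_a,u_b,u_c\in\{0,1\}$.

\paragraph{A noncausal game.}
The signals $s_a=u_b(1-u_c)$, $s_b=u_c(1-u_a)$ and $s_c=u_a(1-u_b)$ define
Witsenhausen's solvable noncausal model~\cite[Theorem~2]{W71}. The
configurations $(0,0,0)$ and $(1,1,1)$ conflict at $(a,0)$, $(b,0)$
and~$(c,0)$, which are therefore linked. Each of $(a,1)$, $(b,1)$, $(c,1)$
recalls the two information sets visited with it. Thus, there is one class with
three elements, and there are three singletons.

\paragraph{Forgetting does not always create a link.}
Agent~$a$ plays first, at his only information set~$x$. He is followed by $b$
then~$c$ if $u_a=0$, and by $c$ then~$b$ if $u_a=1$. Agent~$b$ observes the
decisions made before his own. Agent~$c$ only observes whether
$(u_a,u_b)=(0,1)$. Consider the information sets $y=\{u_a=0\}$ of~$b$ and
$z=\{(u_a,u_b)\ne(0,1)\}$ of~$c$. Neither recalls the other, but they are not
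linked. Indeed, if $y\in K(h,h')$ and $z\in K(h,h'')$, then $h=(0,0,\cdot)$ and
$h'=(0,1,\cdot)$, and $h''$ conflicts with $h'$ at $x$ or at~$y$. The only
class that is not a singleton is~$\{x,z\}$.

\subsection{A saturated partition induces an order of play}
\label{ssec:phases}

In the rest of this section, we fix a saturated partition of~$\XX$. By
Definition~\ref{de:link}, it has the following two properties.
\begin{itemize}
\item[(S1)] Each conflict set $K(h,h')$ is included in one block.
\item[(S2)] If $K(h,h')$ and $K(h,h'')$ meet different blocks, then
$K(h',h'')\ne\emptyset$.
\end{itemize}

\begin{lemma}
\label{le:arrow}
Let $x,y\in X(h)$ lie in different blocks. The following statements are
equivalent:
\begin{enumerate}
\item[(a)] some $y$-neighbor of $h$ visits $x$;
\item[(b)] every $y$-neighbor of $h$ visits $x$;
\item[(c)] some $x$-neighbor of $h$ does not visit $y$;
\item[(d)] no $x$-neighbor of $h$ visits $y$.
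\end{enumerate}
When they hold, we write $x\to_h y$. Exactly one of $x\to_h y$ and $y\to_h x$
holds.
\end{lemma}

\begin{proof}
Neighbors exist by Lemma~\ref{le:basic}(iii), so (b) implies~(a) and (d)
implies~(c).

\step We show that (a) implies~(d). Let $h''$ be a $y$-neighbor visiting~$x$,
and suppose that an $x$-neighbor $h'$ visits~$y$. Then $h''(x)=h(x)\ne h'(x)$
and $h'(y)=h(y)\ne h''(y)$. Thus $K(h',h'')$ contains $x$ and~$y$, which
contradicts~(S1).

\step We show that (c) implies~(a). Let $h'$ be an $x$-neighbor that does not
visit~$y$. Take $\lambda,\lambda'$ allowing $h,h'$ and differing exactly
at~$x$, and let $g$ be a $y$-neighbor of~$h$ allowed by~$\lambda^y$. The set
$K(h',g)$ is nonempty by~(S2). By~\eqref{eq:conflict}, it is included in
$\{x,y\}\cap X(h')=\{x\}$. Hence $g$ visits~$x$.

\step If we exchange $x$ and $y$ in the implication just proved and take the
contrapositive, we get that (d) implies~(b). Finally, statement~(a) for
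$y\to_h x$ is the negation of statement~(d) for $x\to_h y$.
\end{proof}

Thus, $x\to_h y$ means that $x$ is still visited after a deviation at~$y$, as
if $x$ were played before~$y$. There are no arrows inside a block. An
\emph{$h$-walk} of length $k\ge0$ is a sequence
$x_k\to_h\cdots\to_h x_1\to_h x_0$ in~$X(h)$.

\begin{lemma}
\label{le:common}
Suppose that $K=K(h,h')$ is nonempty, and that $z\to_h y$ for all $y\in K$.
Then $h$ and $h'$ have a common $z$-neighbor, and $z\to_{h'}y$ for all
$y\in K$.
\end{lemma}

\begin{proof}
Take $\lambda,\lambda'$ allowing $h,h'$ and differing exactly on~$K$, and let
$g$ be a $z$-neighbor of $h$ allowed by~$\lambda^z$. By
Lemma~\ref{le:arrow}(d), $g$ visits no element of~$K$. The set $K(g,h')$ is
nonempty by~(S2), and it is included in $(K\cup\{z\})\cap X(g)=\{z\}$
by~\eqref{eq:conflict}. So $h'$ visits~$z$, and $g$ is a $z$-neighbor of~$h'$.
Lemma~\ref{le:arrow}(c) now gives $z\to_{h'}y$ for all $y\in K$.
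\end{proof}

\begin{proposition}
\label{pr:phases}
For each configuration~$h$, there is a unique ordered partition
$L_1(h),\dots,L_{\ell(h)}(h)$ of $X(h)$ into nonempty sets, called the
\emph{phases} of~$h$, such that
\begin{enumerate}
\item[(i)] each phase is included in a block, and consecutive phases are
included in different blocks;
\item[(ii)] for $x\in L_i(h)$ and $y\in L_j(h)$ in different blocks, we have
$x\to_h y$ if and only if $i<j$.
\end{enumerate}
Moreover, if $y\in L_i(h)$ and $h'$ is a $y$-neighbor of~$h$, then
\begin{equation}
y\in L_i(h')\quad\text{and}\quad L_j(h')=L_j(h),\ \forall j<i .
\label{eq:stable}
\end{equation}
\end{proposition}

\begin{proof}
We argue in three steps.

\step We show that, if $h'$ is a $y$-neighbor of~$h$, then every $h$-walk
$x_k\to_h\cdots\to_h x_0=y$ is an $h'$-walk. We use induction on~$k$, for all
$h,h',y$ at once. The case $k=0$ is clear. If $k\ge1$, Lemma~\ref{le:common}
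gives $x_1\to_{h'}y$ and a common $x_1$-neighbor $g$ of $h$ and~$h'$. By the
induction hypothesis, used twice, the $h$-walk from $x_k$ to $x_1$ is a
$g$-walk, hence an $h'$-walk.

\step We show that $\to_h$ has no cycle. Suppose that
$y\to_h x\to_h\cdots\to_h y$, and let $h'$ be a $y$-neighbor of~$h$. By the
first step, $h'$ visits~$x$. This contradicts $y\to_h x$, by
Lemma~\ref{le:arrow}(d).

\step We can therefore list $X(h)$ in an order in which all the arrows point
forward. We cut this list into maximal runs of consecutive elements of a same
block. These runs satisfy~(i), and they satisfy~(ii) because any two elements
of different blocks are joined by an arrow.

In any ordered partition satisfying (i) and~(ii), each arrow leads to a later
phase, and each element of a phase has an arrow to each element of the next
one. Hence, $y\in L_i(h)$ if and only if the longest $h$-walk ending at $y$ has
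length $i-1$; this gives uniqueness. For such a~$y$ and for $j<i$, the phase
$L_j(h)$ is the set of those $x$ for which the longest $h$-walk from $x$ to $y$
has length $i-j$. By the first step and by symmetry, the walks ending at~$y$
are the same for $h$ and for a $y$-neighbor~$h'$. This proves~\eqref{eq:stable}.
\end{proof}

\subsection{Configurations have the same phases until they conflict}
\label{ssec:first}

For $0\le i\le\ell(h)$, the $i$-th \emph{record} of $h$ is the sequence
\[
r_i(h)=\bigl(h|_{L_1(h)},\dots,h|_{L_i(h)}\bigr)
\]
of the restrictions of $x\mapsto h(x)$ to the first $i$ phases. It tells which
information sets make up these phases, and which decisions are taken there. The
record $r_0(h)$ is empty. The next proposition takes the place of perfect
recall in our proofs.

\begin{proposition}
\label{pr:first}
If $K(h,h')\ne\emptyset$, there is an index $i$ such that
\[
r_{i-1}(h)=r_{i-1}(h')\quad\text{and}\quad
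K(h,h')\cap L_i(h)\cap L_i(h')\ne\emptyset .
\]
\end{proposition}

\begin{proof}
Put $K=K(h,h')$. Let $i$ (resp.~$i'$) be the index of the first phase of $h$
(resp.~$h'$) that meets~$K$. By~(S1), $K$ is included in the block that
contains~$L_i(h)$.

\step First, we show that $i=i'$ and $r_{i-1}(h)=r_{i-1}(h')$. Suppose that
$i>1$, and let $z\in L_{i-1}(h)$. Then $z\to_h y$ for all $y\in K$. By
Lemma~\ref{le:common}, $h$ and $h'$ have a common $z$-neighbor.
Applying~\eqref{eq:stable} twice, we get $z\in L_{i-1}(h')$, and
$L_j(h)=L_j(h')$ for $j<i-1$. Lemma~\ref{le:common} also gives $z\to_{h'}y$ for
all $y\in K$, whence $i'\ge i$. This inequality is trivial when $i=1$.

By symmetry, $i=i'$ and, when $i>1$, the inclusion
$L_{i-1}(h)\subset L_{i-1}(h')$ is an equality. So the first $i-1$ phases are
the same. As they do not meet~$K$, the records are the same.

\step Second, we show that $K_1=K\cap L_i(h)$ meets $L_i(h')$. If $K_1=K$, this
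follows from $i=i'$. Otherwise, the phase $L_{i+1}(h)$ exists, and we pick
$z\in L_{i+1}(h)$. This phase is not in the block that contains~$K$, so that
\[
y\to_h z,\ \forall y\in K_1\qquad\text{and}\qquad
z\to_h y,\ \forall y\in K\setminus K_1 .
\]
Take $\lambda,\lambda'$ allowing $h,h'$ and differing exactly on~$K$, and let
$g$ be a $z$-neighbor of $h$ allowed by~$\lambda^z$. By Lemma~\ref{le:arrow}(b)
and~(d), we have $X(g)\cap K=K_1$. By~\eqref{eq:conflict}, we get
$K_1\subset K(g,h')\subset K_1\cup\{z\}$, and then $K(g,h')=K_1$ by~(S1).

By~\eqref{eq:stable}, we have $K_1\subset L_i(h)=L_i(g)$. The first step,
applied to the pair $(g,h')$, shows that the first phase of $h'$ that meets
$K_1$ is~$L_i(h')$.
\end{proof}

\section{Kuhn's equivalence theorem by blocks (the finite case)}
\label{sec:finite}

In this section, the solvable W-game is finite, so that
$\Lambda^p=\prod_{x\in\XX}\UU_x$. In~\S\ref{ssec:product}, we define the
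strategies that randomize block by block. We treat saturated partitions
in~\S\ref{ssec:suff} and the other ones in~\S\ref{ssec:nec}. The main theorem
follows in~\S\ref{ssec:main}.

\subsection{Product-mixed W-strategies along a partition}
\label{ssec:product}

\begin{definition}
A \emph{mixed W-strategy} is a probability $\mu$ on~$\Lambda^p$. Given a
partition $\cP$ of~$\XX$, it is \emph{$\cP$-product-mixed} if the restrictions
$\lambda|_B$, for $B\in\cP$, are independent under~$\mu$.
\end{definition}

The three notions of~\cite{HDC20} are special cases. The partition with one
block gives the mixed W-strategies, the partition by agents gives the
product-mixed ones, and the partition into singletons gives the behavioral
ones.

Let $\QQ^e_\mu$ be the law of $S_e(\lambda)$ under~$\mu$, that is,
\begin{equation}
\QQ^e_\mu(h)=\mu\{\lambda\in\Lambda^p\,;\,\lambda\text{ allows }h\},\quad
\forall h\in\HH_e .
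\label{eq:Q}
\end{equation}
Two mixed W-strategies $\mu$ and $\pi$ are \emph{equivalent} if
$\QQ^e_\mu=\QQ^e_\pi$ for every environment~$e$. By averaging, they then give
the same outcome distribution for every state of Nature and all mixed
W-strategies of the opponents, which is the equivalence used in~\cite{HDC20}.
With $\|\QQ-\QQ'\|=\sup_E|\QQ(E)-\QQ'(E)|$ the total variation distance, the
\emph{gap} of a partition is
\begin{equation}
\gamma(\cP)=\sup_\mu\,\inf_\pi\,\sup_e\,\|\QQ^e_\mu-\QQ^e_\pi\|,
\label{eq:gap}
\end{equation}
where $\mu$ is mixed and $\pi$ is $\cP$-product-mixed.

\subsection{Saturated partitions give exact equivalence}
\label{ssec:suff}

As in Kuhn's proof, we multiply conditional probabilities, but we do so phase
by phase.

\begin{proposition}
\label{pr:sufficiency}
If $\cP$ is saturated, every mixed W-strategy $\mu$ is equivalent to a
$\cP$-product-mixed W-strategy.
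\end{proposition}

\begin{proof}
For a record~$r$, let $\Lambda(r)\subset\Lambda^p$ be the set of strategies
that take all the decisions listed in~$r$. We consider independent random
elements $\xi^{r,B}$ of~$\Lambda^p$, one for each record $r$ and each
block~$B$. The law of $\xi^{r,B}$ is $\mu(\,\cdot\mid\Lambda(r))$ if
$\mu(\Lambda(r))>0$, and is $\mu$ otherwise. We say that the block $B$
\emph{accepts} a configuration~$h$ if
\[
\xi^{r_{i-1}(h),B}(x)=h(x)\quad
\text{for every phase }L_i(h)\subset B\text{ and every }x\in L_i(h).
\]

\step Two configurations $h,h'$ accepted by $B$ have no conflict in~$B$.
Otherwise, $K(h,h')$ is nonempty and included in $B$ by~(S1).
Proposition~\ref{pr:first} gives a common record $r=r_{i-1}(h)=r_{i-1}(h')$ and
some $y\in K(h,h')\cap L_i(h)\cap L_i(h')$. Both phases are included in~$B$,
so that $h(y)=\xi^{r,B}(y)=h'(y)$, a contradiction.

\step We can thus define a random strategy $\sigma\in\Lambda^p$ as follows. For
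$x\in B$, we put $\sigma(x)=h(x)$ if $x$ is visited by some $h$ accepted
by~$B$, and we let $\sigma(x)$ be a fixed element of $\UU_x$ if there is no
such~$h$. The restriction $\sigma|_B$ is a function of the family
$(\xi^{r,B})_r$. Hence the law $\pi$ of $\sigma$ is $\cP$-product-mixed.
Moreover, $\sigma$ allows every configuration that all the blocks accept.

\step Let $e$ be an environment, and let $h\in\HH_e$ with $\QQ^e_\mu(h)>0$. The
sets $\Lambda(r_i(h))$ decrease from $\Lambda^p$ to the set of strategies that
allow~$h$, so they all have positive probability. The records
$r_0(h),\dots,r_{\ell(h)-1}(h)$ are distinct. By independence
and~\eqref{eq:Q}, we obtain
\[
\QQ^e_\pi(h)\ \ge\ \Pr\{\text{all the blocks accept }h\}
=\prod_{i=1}^{\ell(h)}
\frac{\mu\bigl(\Lambda(r_i(h))\bigr)}{\mu\bigl(\Lambda(r_{i-1}(h))\bigr)}
=\QQ^e_\mu(h).
\]
The inequality $\QQ^e_\pi(h)\ge\QQ^e_\mu(h)$ is trivial for the other
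$h\in\HH_e$. As both sides sum to one over~$\HH_e$, we conclude that
$\QQ^e_\pi=\QQ^e_\mu$.
\end{proof}

\subsection{The other partitions leave a uniform gap}
\label{ssec:nec}

\begin{proposition}
\label{pr:necessity}
If $\cP$ is not saturated, there are a mixture $\mu$ of two pure W-strategies
and two environments $e,e'$ such that every $\cP$-product-mixed
W-strategy~$\pi$ satisfies
\[
\max\bigl\{\|\QQ^e_\mu-\QQ^e_\pi\|,\ \|\QQ^{e'}_\mu-\QQ^{e'}_\pi\|\bigr\}
\ge3-2\sqrt2 .
\]
\end{proposition}

\begin{proof}
There are $x,y$ in different blocks and $h,h',h''$ satisfying~\eqref{eq:link}.
Let $\lambda$ allow~$h$, and let $\lambda'$ allow both $h'$ and~$h''$. Choose
$e$ with $h\in\HH_e$, and put $g=S_e(\lambda')$. As $\lambda'$ does not
allow~$h$, we have $g\ne h$, and there is some $z\in K(h,g)$ by
Lemma~\ref{le:basic}(ii). At least one of $x,y$ is outside the block of~$z$.
Exchanging $(x,h')$ and $(y,h'')$ if necessary, we suppose that $y$ is. Choose
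$e'$ with $h''\in\HH_{e'}$.

We put $t=\sqrt2-1$ and $\mu=t\,\delta_\lambda+(1-t)\,\delta_{\lambda'}$. Since
$\lambda$ does not allow~$h''$, we have
\[
\QQ^e_\mu(h)=t,\qquad\QQ^e_\mu(g)=1-t,\qquad\QQ^{e'}_\mu(h'')=1-t .
\]
Let $\pi$ be $\cP$-product-mixed. Under~$\pi$, let $\alpha$ be the probability
of choosing $h(z)$ at~$z$, and $\beta$ that of choosing $h(y)$ at~$y$. These
two events are independent, so that~\eqref{eq:Q} gives
\[
\QQ^e_\pi(h)\le\alpha\beta,\qquad\QQ^e_\pi(g)\le1-\alpha,\qquad
\QQ^{e'}_\pi(h'')\le1-\beta .
\]
Let $\varepsilon$ be the maximum in the statement. The events $\{h\}$,
$\{h,g\}$ and $\{h''\}$ yield, respectively,
\[
\varepsilon\ge t-\alpha\beta,\qquad\varepsilon\ge\alpha(1-\beta),\qquad
\varepsilon\ge\beta-t .
\]
We get $\varepsilon\ge t(1-\beta)$ from the first inequality if $\alpha\le t$,
and from the second one if $\alpha\ge t$. The third one then gives
$\varepsilon\ge t(1-t-\varepsilon)$, that is,
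$\varepsilon\ge t(1-t)/(1+t)=3-2\sqrt2$.
\end{proof}

\subsection{The equivalence theorem for finite solvable W-games}
\label{ssec:main}

\begin{theorem}
\label{th:main}
In a finite solvable W-game, let $\cP$ be a partition of the information sets
of a player. The following statements are equivalent:
\begin{enumerate}
\item[(1)] each correlation class is included in a block of~$\cP$;
\item[(2)] every mixed W-strategy of the player is equivalent to a
$\cP$-product-mixed W-strategy;
\item[(3)] $\gamma(\cP)<3-2\sqrt2$.
\end{enumerate}
In particular, the correlation classes form the unique finest partition
satisfying~(2). The constant in~(3) is optimal: there is a causal game in which
the partition into singletons has gap exactly $3-2\sqrt2$.
\end{theorem}

\begin{proof}
By Proposition~\ref{pr:sufficiency}, (1) implies~(2). Under~(2), the gap is
zero, so (2) implies~(3). By Proposition~\ref{pr:necessity}, (3) implies~(1).
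It remains to construct the example.

\step We take one player with two agents $a,b$, and
$\Omega=\UU_a=\UU_b=\{0,1\}$. The information sets are
\begin{align*}
&x=\{\omega=0\},\qquad x_v=\{\omega=1,\ u_b=v\}\quad(v=0,1)
&&\text{for agent }a,\\
&y=\{\omega=1\}\cup\{\omega=0,\ u_a=0\},\qquad y'=\{\omega=0,\ u_a=1\}
&&\text{for agent }b.
\end{align*}
The game is causal: $a$ plays first if $\omega=0$, and $b$ plays first if
$\omega=1$. In the coordinates $(\omega,u_a,u_b)$, the configurations
$h=(0,0,0)$, $h'=(0,1,0)$ and $h''=(1,0,1)$ satisfy~\eqref{eq:link}. Hence $x$
and $y$ are linked, and the partition into singletons has gap at least
$3-2\sqrt2$.

\step Conversely, given a mixed W-strategy~$\mu$, we put
\[
t=\mu\{\lambda(x)=0\},\qquad q=\mu\{\lambda(y)=0\},\qquad
q_0=\mu\{\lambda(y)=0\mid\lambda(x)=0\},
\]
where laws conditioned on null events are chosen arbitrarily. We have
$|q-q_0|\le1-t$. Let $\pi$ be the following behavioral W-strategy. At~$x$, it
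plays $0$ with probability~$t$. At~$y$, it plays $0$ with probability
$\beta=(tq_0+q)/(1+t)$. At~$y'$, it uses the law of $\lambda(y')$ given
$\lambda(x)=1$. At~$x_v$, it uses the law of $\lambda(x_v)$ given
$\lambda(y)=v$.

The distance between the outcome distributions is $t|\beta-q_0|$ when
$\omega=0$, and $|\beta-q|$ when $\omega=1$. Both are equal to
\[
\frac{t\,|q-q_0|}{1+t}\le\frac{t(1-t)}{1+t}=3-(1+t)-\frac{2}{1+t}
\le3-2\sqrt2 .\qedhere
\]
\end{proof}

Causal games are solvable, and a player with perfect recall satisfies~(1) for
every partition, by Proposition~\ref{pr:PR}. Taking the partition by agents, we
recover the main theorem of~\cite{HDC20}.

\section{Kuhn's equivalence theorem by blocks (the Borel case)}
\label{sec:borel}

In~\S\ref{ssec:aumann}, we define mixed strategies in Borel W-games.
In~\S\ref{ssec:borel}, we extend Theorem~\ref{th:main} to them under a
restriction on the blocks. In~\S\ref{ssec:paradox}, we show that the extension
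fails without this restriction.

\subsection{Mixed W-strategies as random devices}
\label{ssec:aumann}

We follow Aumann~\cite{Aumann}, as is done in~\cite{HDC22}. A \emph{mixed
W-strategy}~$m$ consists of a standard Borel probability space $(\WW,\nu)$ and
of Borel mappings $m_a:\WW\times[0,1]\to\UU_a$, for $a\in\AG^p$. Each
$w\in\WW$ defines the pure W-strategy $m(w):(a,s)\mapsto m_a(w,s)$. The mapping
$w\mapsto S_e(m(w))$ has a Borel graph, hence is Borel by~(B1) in
Appendix~\ref{sec:appendix}. We denote its law by~$\QQ^e_m$.

Let $\cG$ be a partition of $\AG^p$ into \emph{groups}. We say that $m$ is
\emph{$\cG$-product-mixed} if $(\WW,\nu)$ is a product of probability spaces
indexed by the groups, and each $m_a$ depends on $w$ only through the
coordinate of the group of~$a$. We regard $\cG$ as a partition of~$\XX$, by
gathering the information sets of the agents of each group. Equivalence and the
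gap~\eqref{eq:gap} are defined as in~\S\ref{ssec:product}.

\subsection{The equivalence theorem for solvable Borel W-games}
\label{ssec:borel}

\begin{theorem}
\label{th:borel}
In a solvable Borel W-game, let $\cG$ be a partition of the agents of a player.
Suppose that each group either is a single agent or consists of agents whose
decision sets are at most countable. The following statements are equivalent:
\begin{enumerate}
\item[(1)] $\cG$ is saturated;
\item[(2)] every mixed W-strategy of the player is equivalent to a
$\cG$-product-mixed W-strategy;
\item[(3)] $\gamma(\cG)<3-2\sqrt2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly, (2) implies~(3). The proof of Proposition~\ref{pr:necessity} does not
use finiteness, so (3) implies~(1). We now assume~(1), we fix a mixed
W-strategy~$m$ on $(\WW,\nu)$, and we prove~(2) in six steps.

\step \emph{Records are Borel.} For agents $a,b\in\AG^p$ in different groups,
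let $D_{ab}$ be the set of those $h$ such that $(a,s_a(h))\to_h(b,s_b(h))$. By
Lemma~\ref{le:arrow}(a), it is the projection of the Borel set
\[
\bigl\{(h,g)\in\HH^2\,;\,K(h,g)=\{(b,s_b(h))\},\ s_a(g)=s_a(h)\bigr\},
\]
hence it is analytic. So is its complement~$D_{ba}$, and thus $D_{ab}$ is Borel
by~(B1). These finitely many sets determine the index of the phase of each
agent.

We encode the restriction of $h$ to a phase by a triple $(C,s,u)$, where
$C\subset\AG^p$ is the set of the agents in the phase, $s\in[0,1]^C$ lists
their signals, and $u\in\prod_{a\in C}\UU_a$ lists their decisions. The
sequences of at most $n$ such triples form a standard Borel space~$\cR$. A
record is \emph{complete} if all the agents of the player appear in it. We put
$r_i(h)=r_{\ell(h)}(h)$ for $\ell(h)<i\le n$. Then each $r_i:\HH\to\cR$ is
Borel.

\step \emph{Conditional laws.} Using~(B3), we define a Borel family
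$(\nu_r)_{r\in\cR}$ of probabilities on~$\WW$, by induction on the length
of~$r$. We put $\nu_\emptyset=\nu$. For every $(r,C,s)$, we require that
\begin{equation}
u\mapsto\nu_{(r,(C,s,u))}\ \text{ is a conditional law of $w$ given }
\bigl(m_a(w,s(a))\bigr)_{a\in C}=u\text{, under }\nu_r .
\label{eq:kernel}
\end{equation}
By~(B4), there is a Borel mapping $F:\cR\times[0,1]\to\WW$ such that
$F(r,\cdot)$ sends the Lebesgue measure to~$\nu_r$. None of these objects
depends on an environment.

\step \emph{The product-mixed W-strategy.} Each group $G$ draws
$v_G=(v_{G,1},\dots,v_{G,n})$ uniformly in $[0,1]^n$, independently of the
other groups. We say that $v_G$ \emph{accepts}~$h$ if, for each phase $L_i(h)$
that belongs to~$G$, the strategy $m\bigl(F(r_{i-1}(h),v_{G,i})\bigr)$ agrees
with $h$ on~$L_i(h)$. This is a Borel condition on $(v_G,h)$.

As in the first step of the proof of Proposition~\ref{pr:sufficiency}, two
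configurations accepted by the same $v_G$ have no conflict in~$G$. Therefore,
for $a\in G$, the analytic set
\[
\bigl\{\bigl((v_G,s_a(h)),h_a\bigr)\,;\,v_G\text{ accepts }h\bigr\}
\]
is the graph of a partial mapping. By~(B2), this mapping extends to a Borel
mapping $\tilde m_a:[0,1]^n\times[0,1]\to\UU_a$. We obtain a
$\cG$-product-mixed W-strategy~$\tilde m$. For $v=(v_G)_{G\in\cG}$, the
strategy $\tilde m(v)$ allows every configuration accepted by all the~$v_G$.

From now on, we fix an environment~$e$, and we prove that
$\QQ^e_{\tilde m}=\QQ^e_m$. We write $h^w=S_e(m(w))$ and $\rho_i(w)=r_i(h^w)$.

\step \emph{The possible next phases.} Let $r$ be an incomplete record of
length~$i$ of some element of~$\HH_e$, and let
\[
N(r)=\bigl\{h|_{L_{i+1}(h)}\,;\,h\in\HH_e,\ r_i(h)=r\bigr\}.
\]
Two distinct elements of $N(r)$ conflict, that is, they take different
decisions at a common information set. Indeed, the corresponding configurations
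conflict by Lemma~\ref{le:basic}(ii), and the index given by
Proposition~\ref{pr:first} is the first one at which their records differ,
namely $i+1$. Hence all the elements of $N(r)$ belong to the same group~$G(r)$.

If $G(r)=\{a\}$, each element of $N(r)$ involves one information set, which is
thus the same $(a,s)$ for all of them. Therefore,
\begin{equation}
\rho_{i+1}(w)=\bigl(r,(\{a\},s,m_a(w,s))\bigr)\quad\text{whenever }\rho_i(w)=r .
\label{eq:single}
\end{equation}

Otherwise, the decision sets in $G(r)$ are at most countable, and so is~$N(r)$.
To see this, we show by induction on~$k$ that a family of pairwise conflicting
partial assignments, each defined on at most $k$ information sets of~$G(r)$, is
at most countable. The case $k=0$ is clear. For $k\ge1$, fix one member. Every
other member takes a decision at one of its finitely many information sets.
Sorting the members by this information set and this decision gives countably
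many subfamilies. In each of them, we delete this information set and apply the
induction hypothesis.

In this second case, for $(C,s,u)\in N(r)$ and $\rho_i(w)=r$, we have
\begin{equation}
\rho_{i+1}(w)=(r,(C,s,u))\iff\bigl(m_a(w,s(a))\bigr)_{a\in C}=u ,
\label{eq:countable}
\end{equation}
because $m(w)$ allows $h^w$ and agrees with at most one element of~$N(r)$.

\step \emph{For $0\le i\le n$, the family $(\nu_r)$ is a conditional law of $w$
given $\rho_i(w)=r$, under~$\nu$.} This is clear for $i=0$. Suppose that it
holds for some $i<n$. Then $\nu_r\{\rho_i=r\}=1$ for almost every $r$ under the
law of~$\rho_i$. For such an~$r$, and for all Borel sets $A\subset\WW$ and
$E\subset\cR$, we claim that
\begin{equation}
\nu_r\bigl(A\cap\{\rho_{i+1}\in E\}\bigr)
=\int_{\{\rho_{i+1}\in E\}}\nu_{\rho_{i+1}(w)}(A)\,\nu_r(dw).
\label{eq:tower}
\end{equation}
If $r$ is complete, this holds because $\rho_{i+1}=r$, $\nu_r$-almost surely.
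If $G(r)$ is a single agent, it follows from \eqref{eq:kernel}
and~\eqref{eq:single}. In the remaining case, $\rho_{i+1}$ takes countably many
values on $\{\rho_i=r\}$. For each value $r'$ of positive $\nu_r$-probability,
\eqref{eq:kernel} and~\eqref{eq:countable} give
$\nu_{r'}=\nu_r(\,\cdot\mid\rho_{i+1}=r')$, whence~\eqref{eq:tower}.
Integrating~\eqref{eq:tower} over $r$ replaces $\nu_r$ by~$\nu$, which is the
statement for $i+1$.

\step \emph{Conclusion.} Let $w_0$ have law $\nu$ and be independent of~$v$. We
define $w_1,\dots,w_n$ as follows. If the record $r=\rho_{i-1}(w_{i-1})$ is
complete, we put $w_i=w_{i-1}$. Otherwise, we put $w_i=F(r,v_{G(r),i})$. Here,
$G(r)$ is the group of the $i$-th phase of $h^{w_{i-1}}$, hence is a Borel
function of~$w_{i-1}$. The variables $(v_{G,i})_{G\in\cG}$ are independent
of~$w_{i-1}$. So, in the second case, $w_i$ has law $\nu_r$ given~$w_{i-1}$. By
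the previous step and by induction, $w_i$ has law~$\nu$ and
$\rho_{i-1}(w_i)=\rho_{i-1}(w_{i-1})$ almost surely.

It follows that $h^\star=h^{w_n}$ has law~$\QQ^e_m$ and that, almost surely,
$r_i(h^\star)=\rho_i(w_i)$ for all~$i$. For $i\le\ell(h^\star)$, the phase
$L_i(h^\star)$ belongs to the group $G=G(r_{i-1}(h^\star))$, we have
$w_i=F(r_{i-1}(h^\star),v_{G,i})$, and $m(w_i)$ takes the decisions listed in
$\rho_i(w_i)=r_i(h^\star)$. Thus, almost surely, all the $v_G$
accept~$h^\star$, and $\tilde m(v)$ allows~$h^\star$. As $h^\star\in\HH_e$, we
get $S_e(\tilde m(v))=h^\star$ almost surely, so that
$\QQ^e_{\tilde m}=\QQ^e_m$.
\end{proof}

By Proposition~\ref{pr:PR}, the partition into single agents is saturated under
perfect recall. Theorem~\ref{th:borel} then gives the equivalence proved
in~\cite[Theorem~17]{HDC22}, in the setting of Borel W-games.

\subsection{A counterexample with two continuous agents in one group}
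\label{ssec:paradox}

The example rests on the Borel--Kolmogorov paradox: conditioning on a null
event depends on the way in which the event is reached.

\begin{proposition}
There is a solvable Borel W-game with three agents $a,b,c$ of one player, in
which $\cG=\{\{a,b\},\{c\}\}$ is saturated, but some mixed W-strategy is not
equivalent to any $\cG$-product-mixed W-strategy.
\end{proposition}

\begin{proof}
Let $\TT=[0,1)$, with addition modulo~$1$. We take $\Omega=\{0,1\}\times\TT$,
$\UU_a=\UU_b=\TT$ and $\UU_c=\{0,1\}$. For $\omega=(j,\theta)$, we put
$(s_a,s_b)=(\theta,u_a)$ if $j=0$, and $(s_a,s_b)=(u_b,\theta)$ if $j=1$. The
signal $s_c$ is an injective Borel function of $(s_a,u_a,s_b,u_b)$. The game is
solvable, as the agents play in the order $a,b,c$ if $j=0$, and $b,a,c$ if
$j=1$. Each information set of $c$ recalls those visited with it, so $\cG$ is
saturated by Lemma~\ref{le:recall}.

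\step Let $f:\TT\to\TT$ be the increasing bijection that maps $[0,\frac12)$
affinely onto $[0,\frac13)$, and $[\frac12,1)$ affinely onto $[\frac13,1)$. The
mixed W-strategy~$m$ draws $(\alpha,\beta)$ uniformly in $\TT^2$ and plays
\[
u_a=f(s_a+\alpha)+\beta,\qquad u_b=f^{-1}(s_b-\beta)-\alpha,\qquad
u_c=\mathbf 1_{[0,1/2)}(s_a+\alpha).
\]
Let $\theta$ be uniform and independent of the player's randomization. For both
values of~$j$, the outcome satisfies $u_a=s_b$ and $u_b=s_a$, and $(s_a,s_b)$
is uniform on~$\TT^2$. So the law of $s_c$ does not depend on~$j$. However,
$s_a+\alpha$ equals $\theta+\alpha$ if $j=0$, and $f^{-1}(\theta-\beta)$ if
$j=1$. Hence the probability that $u_c=1$ is $\frac12$ if $j=0$, and $\frac13$
if $j=1$.

\step Under a $\cG$-product-mixed W-strategy, the signal $s_c$ is independent
of the random device of agent~$c$. The probability that $u_c=1$ is therefore
determined by the law of~$s_c$. If this strategy were equivalent to~$m$, this
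probability would be the same for $j=0$ and $j=1$, a contradiction.
\end{proof}

\section{Discussion}

Kuhn's theorem compares two extreme partitions of the information sets of a
player. For finite solvable W-games, we have settled the question for all the
partitions in between. The correlation that cannot be removed is confined to
the correlation classes, and allowing an error smaller than $3-2\sqrt2$ does
not permit any finer partition.

The proof supports the view, put forward in~\cite{HDC20}, that time can be
derived from information. No order of play is assumed: the order between the
classes is constructed, and only the order inside a phase is left undetermined.
The finite argument uses solvability only through the fact that, in each
environment, each pure strategy allows exactly one outcome. It therefore also
applies to finite trees in which no play meets an information set twice, with
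plays in place of configurations.

Two questions remain open here. The first is to characterize the equivalence
when a group has several agents and one of them has uncountably many decisions;
by~\S\ref{ssec:paradox}, links alone do not always decide it. The second is to
treat overlapping blocks, where an agent may consult several independent random
devices.

\appendix

\section{Background on Borel spaces}
\label{sec:appendix}

Let $Y,U,W$ be nonempty standard Borel spaces. A subset of such a space is
\emph{analytic} if it is the image of a Borel set by a Borel mapping.

\begin{itemize}
\item[(B1)] Two disjoint analytic sets are separated by a Borel set. A set that
is analytic and has an analytic complement is Borel. A mapping $Y\to U$ with a
Borel graph is Borel. See~\cite[Theorems~14.7, 14.11 and~14.12]{Kechris}.

\item[(B2)] If an analytic set $\Gamma\subset Y\times U$ is the graph of a
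partial mapping, then this mapping has a Borel extension $Y\to U$. Indeed,
regard $U$ as a Borel subset of $\{0,1\}^{\mathbb N}$. For each~$k$, the sets
$\{y\,;\,\exists u,\ (y,u)\in\Gamma,\ u_k=j\}$, for $j=0,1$, are analytic and
disjoint. By~(B1), some Borel function $f_k:Y\to\{0,1\}$ equals $j$ on the
$j$-th of them. The mapping $(f_k)_{k\in\mathbb N}$, replaced by a constant
where its value is outside~$U$, is the required extension.

\item[(B3)] Let $(q_y)_{y\in Y}$ be a Borel family of probabilities on
$U\times W$. There is a Borel family $(q_{y,u})_{(y,u)\in Y\times U}$ of
probabilities on~$W$ such that, for every~$y$, the mapping $u\mapsto q_{y,u}$
is a conditional law of $w$ given $u$ under~$q_y$.
See~\cite[Proposition~7.27]{BS}.

\item[(B4)] For every Borel family $(q_y)_{y\in Y}$ of probabilities on~$W$,
there is a Borel mapping $F:Y\times[0,1]\to W$ such that $F(y,\cdot)$ sends the
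Lebesgue measure to~$q_y$, for every~$y$. See~\cite[Lemma~3.22]{Kallenberg}.
\end{itemize}

\end{document}
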